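\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs,array,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Spectral convergence via vanishing moments]
{Spectral Convergence of Random Fourier Features via Vanishing Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Ming and Yu on the approximation of
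multidimensional Sobolev, Gevrey, ultra-analytic, and bandlimited targets by
random Fourier features. The sampling laws, sample sizes, rates, and coefficient
bounds are all retained, as is the uniformity over targets and error norms.
First, we derive their abstract ridge estimate from the normal equation and the
Golden--Thompson inequality. Second, we bound the eigenvalues of the kernel
operator by testing it on a function with vanishing moments. This one inequality
covers all four classes and removes the need for Widom's asymptotics, tensor
products, and lattice sums. Finally, the same inequality gives their theorem for
growing frequency windows without prolate spheroidal wave functions.
\end{abstract}

\maketitle

\section{Introduction}

The random feature method (RFM) discretizes a differential equation in the span
of functions whose inner parameters are drawn at random, so that only a linear
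problem has to be solved. It grew out of the random features used for kernel
machines \cite{RR}, and in computations its error often decays at a spectral
rate \cite{CCEY}.

Ming and Yu \cite{MY} recently established such rates in every dimension. Their
main theorem \cite[Theorem~3.2]{MY} concerns Fourier features sampled according
to leverage scores. With high probability, one sample serves a whole ball of
targets, and each target has one approximant that is accurate in a range of
Sobolev norms. The theorem is deduced from an abstract ridge estimate
\cite[Theorem~2.3]{MY}. It has a companion for uniform reference measures on
growing cubes \cite[Theorem~3.4]{MY}.

The longest part of their proof is the bound on the effective dimension of the
kernel operator. Each type of frequency decay calls for its own asymptotic
formula from Widom's papers \cite{W1,W2}. Outside the Sobolev case, the operator
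is first compared with a tensor product, and the resulting sums over a
$d$-dimensional lattice then have to be estimated. Growing windows require, in
addition, bounds for prolate spheroidal eigenvalues.

Only upper bounds on the eigenvalues are needed, and these have a direct proof.
Some combination of the first $j$ eigenfunctions has vanishing moments up to an
order comparable to $j^{1/d}$. Its Fourier transform is therefore exponentially
small at low frequencies. At the other frequencies, Plancherel's identity bounds
its energy by the size of the frequency density there. This estimates the $j$th
eigenvalue in $d$ dimensions for every bounded density.

\subsection{Our contributions}

The three theorems below are due to Ming and Yu, and our contribution is their
proof. We keep the division into a ridge estimate, an effective-dimension bound,
and embeddings, and we simplify each part as shown in Table~\ref{tab:compare}.

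\begin{enumerate}[leftmargin=*]
\item \emph{The abstract estimate.} Taking the regression space as the ambient
Hilbert space reduces Theorem~\ref{thm:ridge} to one comparison of resolvents
and the weighted arithmetic--geometric mean inequality. No fractional power of a
random operator occurs.

\item \emph{The main theorem.} All four cases of Theorem~\ref{thm:main} follow
from the eigenvalue bound in Lemma~\ref{lem:moments}. The range of rate
constants that we obtain includes the explicit values in \cite[Table~2]{MY}.

\item \emph{Growing windows.} Lemma~\ref{lem:moments} is nonasymptotic, so it
also proves Theorem~\ref{thm:grow}, with the bandwidths and penalties of
\cite{MY}.
\end{enumerate}

Beyond elementary analysis, the proof of the main theorem uses only the
Golden--Thompson inequality and the Sobolev extension and embedding theorems. No
result of \cite{MY} is assumed. We do not revisit the applications to solvers
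and condition numbers in \cite[Sections~4 and~5]{MY}.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.18\textwidth}
>{\raggedright\arraybackslash}p{0.41\textwidth}
>{\raggedright\arraybackslash}p{0.33\textwidth}@{}}
\toprule
Step & In \cite{MY} & Here\\
\midrule
Concentration & Operator Bernstein inequality
 & Golden--Thompson inequality and a scalar recursion\\
Ridge error & Fractional resolvent factorizations and the Cordes inequality
 & Normal equation and \eqref{eq:resolvent}\\
Eigenvalues & Five asymptotic results of Widom, tensor products, prolate bounds
 & Lemma~\ref{lem:moments}\\
Effective dimension & Four lemmas for series and lattice sums
 & One integral, or $\sum_{j\ge2}j^{-2}<1$\\
Embeddings & Native-space theorems and identification of interpolation spaces
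 & Bessel's inequality and one integral\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\textbf{Random feature approximation.} The comparison of regularized empirical
and population operators under leverage-score sampling goes back to Bach
\cite{Bach}, whose argument is the model for Appendix~\ref{app:ridge}; see also
\cite{RuRo}. The fractional effective dimensions of \cite{MY} build on those of
Long, Peng, and Wu \cite{LPW}. The one-dimensional RFM is treated in \cite{MY1},
and algebraic rates for sigmoidal features are proved in \cite{FW}. Chen, Luo,
and Peng \cite{CLP} allow general features. They bound the error over the unit
ball of the native space in one prescribed norm, with a sampling law adapted to
that norm.

\textbf{Eigenvalues and polynomial approximation.} Bounding eigenvalues by
finite-rank approximation is a classical idea of Weyl \cite{Weyl}. Little and
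Reade \cite{LR} applied it with Chebyshev polynomials, and Belkin \cite{Belkin}
applied it to smooth radial kernels. Polynomial approximation of plane waves
appears in \cite{AKMMVZ,AP,Az}, and Altschuler and Parrilo \cite{AP} describe
its combination with a frequency cutoff. Ming and Yu themselves use Taylor
polynomials of low-frequency features to study collocation matrices. Closest to
our effective-dimension bounds is the work of Janz, Akhavan, and Tsybakov
\cite{JAT} on Gram matrices of arbitrary designs. They treat algebraic and
stretched-exponential spectra by sampling inequalities, and faster decay by
Chebyshev expansion of the kernel. Lemma~\ref{lem:moments} belongs to this line
of ideas. Since we work with Lebesgue measure, Plancherel's identity lets one
argument serve every regime.

\textbf{Concentration and interpolation.} Lemma~\ref{lem:conc} is an inequality
of a known type. Its proof combines the Golden--Thompson iteration of Ahlswede
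and Winter \cite{AW} with the function $e^y-1-y$, which was used in
\cite{HKZ,Minsker} to remove the ambient dimension. The interpolation step in
Lemma~\ref{lem:embed} is the standard argument with Peetre's $K$-functional for
weighted $L^2$ spaces \cite[Section~5.4]{BL}.

Section~\ref{sec:ridge} states the abstract estimate, Section~\ref{sec:fourier}
states the results for Fourier features, and Section~\ref{sec:conclusion}
concludes. The whole proof of the main theorem is in Appendices~\ref{app:ridge}
and \ref{app:eig}--\ref{app:main}. Appendix~\ref{app:grow} treats growing
windows, and Appendix~\ref{app:tech} contains two numerical checks.

\subsection{Notation}

Throughout, $\Omega\subset\R^d$ is a bounded Lipschitz domain contained in
$x_0+Q_R$, where $Q_R=(-R,R)^d$. We write $|w|$ and $|w|_1$ for the Euclidean
and $\ell^1$ norms, and $\la w\ra=(1+|w|^2)^{1/2}$. The Fourier transform is
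$\hat f(w)=(2\pi)^{-d/2}\int f(x)e^{-\ii w\cdot x}\dd x$. A function on a domain
is extended by zero before it is transformed. In a Hilbert space,
$(z\otimes z)f=\la f,z\ra z$, and $\preceq$ is the order of quadratic forms.

We use two standard facts about a bounded Lipschitz domain $X$; see
\cite[Chapter~VI]{Stein} and \cite[Chapters~4 and~7]{AF}. There is one linear
extension operator $\mathcal E$ that is bounded from $W^{t,p}(X)$ to
$W^{t,p}(\R^d)$ for all $t\ge0$ and $1\le p\le\infty$. For the same indices,
$H^{t+d}(X)$ embeds in $W^{t,p}(X)$.

\section{Ridge approximation in kernel interpolation spaces}\label{sec:ridge}

\subsection{Features and interpolation spaces}

Let $(\mathcal V,\mu)$ be a probability space, and let $v\mapsto\phi_v$ be a
nonzero square-integrable map into a separable real or complex Hilbert space. The
kernel operator $\Sigma=\int\phi_v\otimes\phi_v\dd\mu(v)$ has finite trace. Let
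$\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with orthonormal
eigenvectors $e_j$. For $a\in\R$, let $\cH^a$ be the completion of their span in
the norm
\[
\|f\|_{\cH^a}^2=\sum_j\lambda_j^{-a}|\la f,e_j\ra|^2 .
\]
Almost every $\phi_v$ is orthogonal to $\ker\Sigma$ and so lies in $\cH^0$.

\subsection{Sampling and the ridge problem}

Fix $0\le\theta<1$, $0<\gamma\le1-\theta$, $0<\delta<1$, and a probability
density $q$ with respect to $\mu$. For $\lambda>0$, with the convention $0/0=0$,
put
\[
\ell_\lambda(v)=\sum_j
\frac{\lambda_j^{\gamma-1}|\la\phi_v,e_j\ra|^2}
{(\lambda_j^{1-\theta}+\lambda)^{\gamma/(1-\theta)}},\qquad
d(\lambda)=\int\ell_\lambda\dd\mu,\qquad
d_{\max}(\lambda)=\esssup_{\mu}\frac{\ell_\lambda}{q}.
\]
The number $d(\lambda)$ is the effective dimension. For the
\emph{leverage-score density} $q^*_\lambda=\ell_\lambda/d(\lambda)$ we have
$d_{\max}(\lambda)=d(\lambda)$. As in \cite{MY}, a level $\eta>0$ is called
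\emph{admissible} for the sample size $N$ if
\begin{equation}\label{eq:adm}
N\ge3d_{\max}(\eta)\max\{\ln(14d(\eta)/\delta),1\}.
\end{equation}
Given independent samples $v_1,\dots,v_N$ from $q\dd\mu$ and a target
$u\in\cH^\theta$, set
\[
\Phi\beta=\sum_{i=1}^N\beta_i\,q(v_i)^{-1/2}\phi_{v_i},\qquad
\beta^*=\operatorname*{arg\,min}_\beta
\bigl\{\|u-\Phi\beta\|_{\cH^\theta}^2+\lambda N|\beta|^2\bigr\}.
\]

\subsection{The abstract estimate}

Below, $\sigma$ is the smoothness of the target and $\zeta$ is the index of the
error norm.

\begin{theorem}\label{thm:ridge}
Let $0\le\theta\le\sigma\le1$, $\zeta\le\sigma$, and
$\gamma=1-\max\{\theta,\zeta\}>0$. Put $\bar\zeta=\max\{\zeta,2\theta-1\}$. Let
$\eta$ be admissible and $0<\lambda\le\eta$, with $\lambda=\eta$ if
$\zeta>\theta$. With probability at least $1-\delta$, every $u$ with
$\|u\|_{\cH^\sigma}\le1$ satisfies
\[
\|u-\Phi\beta^*\|_{\cH^\zeta}
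\le16\,\|\Sigma\|^{\frac{\bar\zeta-\zeta}{2}}\,
\eta^{\frac{\sigma-\bar\zeta}{2(1-\theta)}},\qquad
|\beta^*|\le4(\lambda N)^{-1/2}\,\eta^{\frac{\sigma-\theta}{2(1-\theta)}}.
\]
The event is the same for all $\sigma$ and all $\zeta\le\theta$.
\end{theorem}

Appendix~\ref{app:ridge} contains the proof.

\begin{remark}
Let $\varsigma_N$ be the infimum of the admissible levels. Since $\ell_\eta$
increases as $\eta$ decreases, monotone convergence shows that
$\eta=\max\{\lambda,\varsigma_N\}$ is admissible whenever it is finite. This
choice gives part~(1) of \cite[Theorem~2.3]{MY}, and $\eta=\lambda$ gives
part~(2). In both parts the constant in the coefficient bound drops from $16$
to~$4$.
\end{remark}

\section{Uniform approximation by random Fourier features}\label{sec:fourier}

\subsection{Fourier features and an eigenvalue bound}

Let $X$ be either $\Omega$ or $x_0+Q_R$. Let $\mathrm d\tau=(2\pi)^{-d}m(w)\dd w$
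be a probability measure, with $m$ bounded and positive on some open set. We
allow both feature representations in $L^2(X)$:
\[
\phi_w(x)=e^{\ii w\cdot x},\quad\mu=\tau;\qquad\text{or}\qquad
\phi_{w,b}(x)=\sqrt2\cos(w\cdot x+b),\quad\mu=\tau\otimes\mathrm{Unif}[0,\pi].
\]
For the first one,
\begin{equation}\label{eq:form}
\la\Sigma f,f\ra=\int\Bigl|\int_Xf(x)e^{-\ii w\cdot x}\dd x\Bigr|^2\dd\tau(w)
=\int m|\hat f|^2\dd w .
\end{equation}
The second has kernel $\int\cos(w\cdot(x-y))\dd\tau(w)$, so \eqref{eq:form} holds
with $m$ replaced by its even part. This replacement preserves every hypothesis
on $m$ below, and we make it without further comment. The transform $\hat f$ is
real analytic, so \eqref{eq:form} vanishes only for $f=0$. Hence
$\cH^0=L^2(X)$.

The next lemma is all that we need to know about the size of the eigenvalues.

\begin{lemma}[Vanishing moments]\label{lem:moments}
Suppose that $n=n_j:=\lfloor(d!\,j)^{1/d}\rfloor-d\ge1$. For every
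$\varepsilon>0$,
\begin{equation}\label{eq:eig}
\lambda_j\le|X|\,\varepsilon^{2n}+\esssup_{|w|_1>2\varepsilon n/(eR)}m(w).
\end{equation}
\end{lemma}

It is proved in Appendix~\ref{app:eig}.

\subsection{Reference measures adapted to the regularity}

The space $\mathcal F_{\kappa,a}(\Omega)$ has the norm
$\inf\|e^{\kappa|\cdot|^a}\hat U\|_{L^2}$, where $U\in L^2(\R^d)$ ranges over the
extensions of the given function. The space $\mathcal B_S(\Omega)$ has the norm
$\inf\|U\|_{L^2}$, taken over the extensions with
$\operatorname{supp}\hat U\subset\overline{Q_S}$. For features sampled from
$q\dd\mu$, write
\[
u_N=\sum_{i=1}^N\alpha_i\phi_{v_i},\qquad
|\alpha|_{\ell^2(q)}^2=\sum_{i=1}^Nq(v_i)|\alpha_i|^2 .
\]
For a real target, $u_N$ may be replaced by its real part, which increases
neither the error nor the coefficient norm. For the exponential features this
gives the usual expansion in cosines and sines.

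\begin{theorem}[Main theorem]\label{thm:main}
Let $0<\delta<1$, $M\ge e\delta/14$, and $N\ge3M\ln(14M/\delta)$. Choose $X$, $m$,
$\theta$, and $\lambda$ as below, put $\gamma=1-\theta$, and sample $N$ features
of either type with density $q=q_\lambda^*$. With probability at least
$1-\delta$, every $u$ in the unit ball of the target space has one coefficient
vector $\alpha$ that satisfies all the corresponding bounds.

\emph{(1) Sobolev targets.} Let the target space be $H^s(\Omega)$, and let
$0\le\nu\le s\le\bar s$ with $\nu+d/2<\bar s$. Take $X=\Omega$,
$m\simeq\la w\ra^{-2\bar s}$, $\theta=\nu/\bar s$, and
$\lambda=c_1M^{-2(\bar s-\nu)/d}$, where $c_1$ is a sufficiently large constant
independent of $s$. For $\max\{0,2\nu-\bar s\}\le t\le\nu$,
\[
\|u-u_N\|_{H^t(\Omega)}\lesssim M^{-(s-t)/d},\qquad
|\alpha|_{\ell^2(q)}\lesssim N^{-1/2}M^{(\bar s-s)/d}.
\]

\emph{(2)--(4) Stretched-exponential, super-exponential, and bandlimited
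targets.} Take the target space and $m,\sigma,\psi,b_*$ from
Table~\ref{tab:cases}. Let $X=x_0+Q_R$ and $\theta=\sigma/2$. Fix any
$c_\lambda>0$ and $0<a_\lambda<(1-\theta)b_*$, and put
\[
\lambda=c_\lambda e^{-a_\lambda\psi(M)},\qquad
a_{\mathrm e}=\frac{3\sigma a_\lambda}{4(2-\sigma)},\qquad
a_{\mathrm c}=\frac{(1-\sigma)a_\lambda}{2-\sigma}.
\]
If $M$ exceeds a threshold determined by these fixed parameters, then for all
$t\ge0$ and $1\le p\le\infty$,
\[
\|u-u_N\|_{W^{t,p}(\Omega)}\lesssim e^{-a_{\mathrm e}\psi(M)},\qquad
|\alpha|_{\ell^2(q)}\lesssim N^{-1/2}e^{a_{\mathrm c}\psi(M)}.
\]
No constant depends on $M$, $N$, $\delta$, or $u$.
\end{theorem}

\begin{table}[htbp]
\centering\small
\caption{Data for Theorem~\ref{thm:main}. Here $0<\kappa\le\bar\kappa$, $S>0$,
and $R_1=e\sqrt d\,R$.}
\label{tab:cases}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccccc}
\toprule
Case & Target space & $m(w)\propto$ & $\sigma$ & $\psi(M)$ & $b_*$\\
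\midrule
(2), $s>1$ & $\mathcal F_{\kappa,1/s}(\Omega)$ & $e^{-2\bar\kappa|w|^{1/s}}$
 & $\kappa/\bar\kappa$ & $M^{1/(sd)}$ & $2\bar\kappa R_1^{-1/s}$\\
(2), $s=1$ & $\mathcal F_{\kappa,1}(\Omega)$ & $e^{-2\bar\kappa|w|}$
 & $\kappa/\bar\kappa$ & $M^{1/d}$ & $\ln(1+2\bar\kappa/R_1)$\\
(3), $s>1$ & $\mathcal F_{\kappa,s}(\Omega)$ & $e^{-2\bar\kappa|w|^{s}}$
 & $\kappa/\bar\kappa$ & $M^{1/d}\ln M$ & $2(1-1/s)/e$\\
(4) & $\mathcal B_S(\Omega)$ & $1_{Q_S}(w)$ & $1$ & $M^{1/d}\ln M$ & $2/e$\\
\bottomrule
\end{tabular}
\end{table}

The proof is completed in Appendix~\ref{app:main}.

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~3.2]{MY}, with the same
leverage-score densities. The hypothesis $\nu+d/2<s\le\bar s$ made there implies
ours. The explicit values of $a_\lambda$ in \cite[Table~2]{MY} are allowed by
Lemma~\ref{lem:constants}, and they lead to the same $a_{\mathrm e}$ and
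$a_{\mathrm c}$.
\end{remark}

\subsection{Uniform reference measures on growing windows}

Now let $\tau$ be uniform on $Q_S$, where $S$ depends on an integer $J$. Take
$X=x_0+Q_R$ and $\theta=\gamma=1/2$, fix any $c_\lambda>0$, and put
\[
\lambda=c_\lambda(\pi/S)^{d/2}J^{-1}(1+SR)^{1/2}(SR/J)^J,\qquad
R_*=\max\{R,1\}.
\]

\begin{theorem}[Growing windows]\label{thm:grow}
Let $J$ be sufficiently large, $0<\delta<1$, and $N\ge6J^d\ln(28J^d/\delta)$.
Sample $N$ features of either type with density $q_\lambda^*$. With probability
at least $1-\delta$, every $u$ in the unit ball of the target space has one
approximant $u_N$ that satisfies all the corresponding bounds.

\emph{(1)} For $W^{s,p}(\Omega)$ with $s>0$ and $1\le p\le\infty$, take
$S=J/(4R_*)$. Then $\|u-u_N\|_{W^{t,p}(\Omega)}\lesssim J^{-(s-t)}$ for
$0\le t\le s$.

\emph{(2)} For $\mathcal F_{\kappa,1/s}(\Omega)$ with $s\ge1$, take $S=J/(4R_*)$.
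Then $\|u-u_N\|_{W^{t,p}(\Omega)}\lesssim e^{-cJ^{1/s}}$ for $t\ge0$ and
$1\le p\le\infty$.

\emph{(3)} For $\mathcal F_{\kappa,s}(\Omega)$ with $s>1$, take
$S=(J\ln J)^{1/s}/(4R_*)$. Then
$\|u-u_N\|_{W^{t,p}(\Omega)}\lesssim e^{-cJ\ln J}$ for $t\ge0$ and
$1\le p\le\infty$.

Neither $c>0$ nor the implied constants depend on $J$, $N$, $\delta$, or $u$.
\end{theorem}

This is \cite[Theorem~3.4]{MY}; see Appendix~\ref{app:grow} for the proof. To
express the rates through $N$, put $L_N=N/\ln(N/\delta)$. For large $N$, the
choices $M=L_N/6$ and $J=\lfloor(L_N/12)^{1/d}\rfloor$ meet the two sampling
conditions, because the logarithms in those conditions are then at most
$2\ln(N/\delta)$.

\section{Conclusion}\label{sec:conclusion}

The spectral convergence of random Fourier features under leverage-score sampling
rests on two inequalities. The resolvent comparison \eqref{eq:resolvent} involves
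neither the target nor the Sobolev index of the error, which accounts for the
uniformity in both. The eigenvalue bound \eqref{eq:eig} determines how small the
penalty may be. The different regularity classes, and the growing windows,
correspond to different choices of its free parameter $\varepsilon$.

\appendix

\section{Proofs for ridge approximation}\label{app:ridge}

We begin with the only probabilistic step. It uses the Golden--Thompson
inequality \cite{Golden,Thompson}: $\tr e^{Y+Z}\le\tr(e^Ye^Z)$ for Hermitian
matrices $Y$ and $Z$.

\begin{lemma}\label{lem:conc}
Let $z_1,\dots,z_N$ be independent copies of a random vector $z$ in a separable
Hilbert space. Suppose that $\|z\|^2\le L$ almost surely,
$T:=\E\,z\otimes z\preceq I$, and $N\ge3L$. Then
\[
\mathbb P\Bigl(\Bigl\|T-\frac1N\sum_{i=1}^Nz_i\otimes z_i\Bigr\|>\frac{15}{16}\Bigr)
\le4\tr(T)\,e^{-N/(3L)}.
\]
\end{lemma}

\begin{proof}
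The norm of an operator is the increasing limit of the norms of its compressions
to the initial segments of an orthonormal basis. Compression preserves the
hypotheses and does not increase $\tr T$, so we may assume that the dimension is
finite.

Fix a sign and put $Y_i=\pm\frac2{3L}(z_i\otimes z_i-T)$. Then $\E Y_i=0$,
$\|Y_i\|\le\frac23$, and $\E Y_i^2\preceq\frac4{9L}T$. Let $h(y)=e^y-1-y\ge0$.
Since $h(y)/y^2$ is increasing, $\E e^{Y_i}\preceq I+cT$ with $c=h(2/3)/L$.

Put $Z_k=Y_1+\dots+Y_k$ and $p_k=\tr T+\E\tr h(Z_k)$, and note that
$\E e^{Z_k}=I+\E h(Z_k)$. The Golden--Thompson inequality, independence, and
$T\preceq I$ give
\[
p_{k+1}-p_k=\E\tr(e^{Z_{k+1}}-e^{Z_k})\le c\tr(T\,\E e^{Z_k})\le cp_k .
\]
Hence $p_N\le e^{cN}\tr T$. If $Z_N$ has an eigenvalue above
$y=5N/(8L)\ge15/8$, then $\tr h(Z_N)\ge h(y)\ge e^y/2$. By Markov's inequality,
this has probability at most $2e^{cN-y}\tr T$. Finally, $cN-y\le-N/(3L)$ because
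$h(2/3)<7/24$. Adding the bounds for the two signs proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
In this proof, unlabelled norms, inner products, adjoints, and tensor products
refer to $\cH^\theta$. In its orthonormal basis $\lambda_j^{\theta/2}e_j$, the
covariance of $\phi_v$ is the diagonal operator $A=\Sigma^{1-\theta}$. Put
\[
a=\frac{\bar\zeta-\theta}{1-\theta}\in[-1,1),\qquad a_+=\max\{a,0\},\qquad
b=\frac{\sigma-\theta}{1-\theta}\in[a_+,1],\qquad r=u-\Phi\beta^*.
\]
The hypothesis on $u$ reads $\|A^{-b/2}u\|\le1$. Moreover,
$\|r\|_{\cH^\zeta}\le\|\Sigma\|^{(\bar\zeta-\zeta)/2}\|A^{-a/2}r\|$. It therefore
suffices to prove
\begin{equation}\label{eq:goal}
\|A^{-a/2}r\|\le16\eta^{(b-a)/2},\qquad\lambda N|\beta^*|^2\le16\eta^b.
\end{equation}
Functions of $A$ will be estimated by the scalar inequality
\begin{equation}\label{eq:amgm}
y^c\eta^{1-c}\le y+\eta\qquad(y>0,\ 0\le c\le1).
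\end{equation}

\emph{The sampling event.} Let $B=A^{a_+/2}(A+\eta)^{(1-a_+)/2}$. Then
$B^2\preceq A+\eta$. Since $1-a_+=\gamma/(1-\theta)$, we also have
$\|B^{-1}\phi_v\|^2=\ell_\eta(v)$. Thus the vectors
$z_i=q(v_i)^{-1/2}B^{-1}\phi_{v_i}$ satisfy $\|z_i\|^2\le d_{\max}(\eta)$; in
particular, $\phi_{v_i}\in\cH^\theta$ almost surely. Their covariance is
$(A(A+\eta)^{-1})^{1-a_+}\preceq I$, with trace $d(\eta)$. Put
$\hat A=N^{-1}\Phi\Phi^*$. By Lemma~\ref{lem:conc} and \eqref{eq:adm}, with
probability at least $1-\delta$,
\[
A-\hat A=BEB\quad\text{for a self-adjoint $E$ with }\|E\|\le15/16 .
\]
On this event $\hat A+\eta\succeq(A+\eta)/16$. As inversion reverses the order
and $\lambda\le\eta$,
\begin{equation}\label{eq:resolvent}
0\preceq G:=\lambda(\hat A+\lambda)^{-1}\preceq\eta(\hat A+\eta)^{-1}
\preceq16\eta(A+\eta)^{-1}.
\end{equation}

\emph{The estimates.} The normal equation $\lambda N\beta^*=\Phi^*r$ gives
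$(\hat A+\lambda)r=\lambda u$, that is, $r=Gu$. By \eqref{eq:amgm},
$\|(A+\eta)^{-1/2}u\|\le\eta^{(b-1)/2}$. By \eqref{eq:resolvent},
$\|(A+\eta)^{1/2}G(A+\eta)^{1/2}\|\le16\eta$. Consequently,
\begin{equation}\label{eq:energy}
\|(A+\eta)^{1/2}r\|\le16\eta^{(1+b)/2},\qquad
\lambda N|\beta^*|^2=\la r,u-r\ra\le\la Gu,u\ra\le16\eta^b .
\end{equation}
If $a\le0$, then \eqref{eq:amgm} with $c=-a$ turns \eqref{eq:energy} into
\eqref{eq:goal}. Here $B=(A+\eta)^{1/2}$, so the event does not depend on
$\zeta$. This is the only case used in Section~\ref{sec:fourier}.

If $a>0$, then $\lambda=\eta$ and $(A+\eta)r=\eta u+BEBr$. Hence
\[
A^{-a/2}r=\eta(A+\eta)^{-1}A^{(b-a)/2}\,A^{-b/2}u+(A+\eta)^{-(1+a)/2}EBr .
\]
The first term has norm at most $\eta^{(b-a)/2}$ by \eqref{eq:amgm}. The second
has norm at most $15\eta^{(b-a)/2}$ by \eqref{eq:energy}, because
$\|Br\|\le\|(A+\eta)^{1/2}r\|$. This proves \eqref{eq:goal}.
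\end{proof}

\section{Proofs for random Fourier features}

\subsection{Eigenvalues and effective dimension}\label{app:eig}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
The form \eqref{eq:form} is translation invariant, so assume that $X\subset Q_R$.
The polynomials of total degree less than $n$ form a space of dimension
$\binom{n+d-1}{d}<(n+d)^d/d!\le j$. Some unit vector
$f\in\operatorname{span}\{e_1,\dots,e_j\}$ is therefore orthogonal to all of
them, and $\lambda_j\le\la\Sigma f,f\ra$.

Put $\Lambda=2\varepsilon n/e$. Let $P$ be the polynomial of degree less than $n$
that interpolates $e^{-\ii y}$ at the $n$ Chebyshev nodes of
$[-\Lambda,\Lambda]$. The interpolation remainder formula and $n!\ge2(n/e)^n$ give
\[
|e^{-\ii y}-P(y)|\le2(\Lambda/2)^n/n!\le\varepsilon^n\qquad(|y|\le\Lambda).
\]
If $R|w|_1\le\Lambda$, then $|w\cdot x|\le\Lambda$ on $X$, and so
\[
\Bigl|\int_Xf(x)e^{-\ii w\cdot x}\dd x\Bigr|^2
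=\Bigl|\int_Xf(x)\bigl(e^{-\ii w\cdot x}-P(w\cdot x)\bigr)\dd x\Bigr|^2
\le|X|\varepsilon^{2n}.
\]
Since $\tau$ is a probability measure, these frequencies contribute at most
$|X|\varepsilon^{2n}$ to \eqref{eq:form}. Since $\|\hat f\|_{L^2}=1$, the others
contribute at most the essential supremum of $m$ over $R|w|_1>\Lambda$.
\end{proof}

From now on $\gamma=1-\theta$, so that
$d(\lambda)=\sum_j\lambda_j^\gamma/(\lambda_j^\gamma+\lambda)$. Each term is at
most $\min\{1,\lambda_j^\gamma/\lambda\}$, and $\sum_{j\ge2}j^{-2}<1$. Hence, for
$M\ge2$,
\begin{equation}\label{eq:test}
\lambda_j^\gamma\le\lambda j^{-2}\ \text{ for all }j>M-1
\quad\Longrightarrow\quad d(\lambda)\le M.
\end{equation}

\begin{proposition}\label{prop:dim}
In each case of Theorem~\ref{thm:main}, $d(\lambda)\le M$.
\end{proposition}

\begin{proof}
The frequencies in the supremum in \eqref{eq:eig} satisfy
$|w|>2\varepsilon n/R_1$. Also $n\sim(d!\,j)^{1/d}$ and
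$d!\ge\max\{1,(d/e)^d\}$. Thus, as $j\to\infty$,
\begin{equation}\label{eq:nj}
n\ge(1-o(1))\,j^{1/d},\qquad n\ln n\ge(e^{-1}-o(1))\,j^{1/d}\ln j .
\end{equation}

\emph{Case (1).} The choice $\varepsilon=1/2$ gives
$\lambda_j\le Cj^{-2\bar s/d}$ for large $j$, and hence for all $j$ after $C$ is
enlarged. Put $\rho=2(\bar s-\nu)/d>1$. For every $M>0$,
\[
d(\lambda)\le\int_0^\infty\frac{\mathrm dy}{1+C^{-\gamma}\lambda y^\rho}
=C'\lambda^{-1/\rho}=C'c_1^{-1/\rho}M .
\]
It suffices to take $c_1\ge(C')^\rho$.

\emph{Cases (2)--(4).} We choose $\varepsilon$ in \eqref{eq:eig} as follows.
\begin{itemize}[leftmargin=*]
\item In (2) with $s>1$, take $\varepsilon=1/2$. Both terms are
$O(e^{-b_*n^{1/s}})$.
\item In (2) with $s=1$, put $k=2\bar\kappa/R_1$ and take
$\varepsilon=(1+k)^{-1/2}$. Both terms are $O(e^{-b_*n})$, because
$2k\varepsilon=2(\varepsilon^{-1}-\varepsilon)\ge2\ln(1/\varepsilon)=b_*$.
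\item In (3) and (4), take $\varepsilon=n^{-\xi}\ln n$, with $\xi=1-1/s$ and
$\xi=1$, respectively. The first term is $e^{-(2\xi-o(1))n\ln n}$. The second is
$O(e^{-cn(\ln n)^s})$ for some $c>0$ in (3), and it vanishes for large $n$ in (4).
\end{itemize}
By \eqref{eq:nj}, each choice gives $\lambda_j\le e^{-(b_*-o(1))\psi(j)}$. Now
$a_\lambda<\gamma b_*$, $\psi(j+1)\sim\psi(j)$, and $\ln j=o(\psi(j))$. Hence
$\lambda_j^\gamma\le c_\lambda e^{-a_\lambda\psi(j+1)}j^{-2}$ for all large $j$.
Since $\psi$ is increasing on $[1,\infty)$, \eqref{eq:test} applies for all large
$M$.
\end{proof}

\subsection{Embeddings for the target and the error}\label{app:embed}

\begin{lemma}\label{lem:embed}
Let $0\le a\le1$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $U\in L^2(\R^d)$ and $\hat U$ vanishes almost everywhere outside
$\{m>0\}$, then $\|U|_X\|_{\cH^a}\le\|m^{-a/2}\hat U\|_{L^2(\{m>0\})}$.
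\item If $m\le C_0\la w\ra^{-2k}$ with $k>0$, then
$\|f\|_{H^{ka}(X)}\le C\,C_0^{a/2}\|f\|_{\cH^a}$, where $C$ depends only on $X$,
$k$, and $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are clear for $a=0$. For $a=1$ and $g\in L^2(\R^d)$, let
$\mathcal Tg$ be the restriction to $X$ of the inverse Fourier transform of
$\sqrt m\,g$. By \eqref{eq:form}, $\Sigma=\mathcal T\mathcal T^*$. So the
functions $g_j=\lambda_j^{-1/2}\mathcal T^*e_j$ are orthonormal, and
$\la\mathcal Tg,e_j\ra=\lambda_j^{1/2}\la g,g_j\ra$. Bessel's inequality gives
$\|\mathcal Tg\|_{\cH^1}\le\|g\|_{L^2}$, which is (i). Conversely, each
$f\in\cH^1$ equals $\mathcal Tg$ for $g=\sum_j\lambda_j^{-1/2}\la f,e_j\ra g_j$,
and $\|g\|_{L^2}=\|f\|_{\cH^1}$. This gives (ii), since
$\la w\ra^k\sqrt m\le C_0^{1/2}$.

Now let $0<a<1$. For a positive weight $\omega$ on an $L^2$ space and $y>0$,
pointwise minimization gives
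\[
K_\omega(y,g):=\min_{g=g_0+g_1}\bigl(\|g_0\|^2+y\|\omega g_1\|^2\bigr)
=\int\frac{y\omega^2}{1+y\omega^2}|g|^2 .
\]
By Tonelli's theorem and scaling,
$\int_0^\infty K_\omega(y,g)\,y^{-1-a}\dd y=c_a\|\omega^ag\|^2$ with
$0<c_a<\infty$. Suppose that a linear map $D$ between two $L^2$ spaces satisfies
$\|Dg\|\le C\|g\|$ and $\|\tilde\omega Dg\|\le C\|\omega g\|$. Then
$K_{\tilde\omega}(y,Dg)\le C^2K_\omega(y,g)$, and integration gives
$\|\tilde\omega^aDg\|\le C\|\omega^ag\|$.

For (i), apply this to $D\colon\hat U\mapsto(\la U|_X,e_j\ra)_j$, with
$\omega=m^{-1/2}$, $\tilde\omega_j=\lambda_j^{-1/2}$, and $C=1$. For (ii), apply
it to $D\colon(\la f,e_j\ra)_j\mapsto\widehat{\mathcal Ef}$, with
$\omega_j=\lambda_j^{-1/2}$ and $\tilde\omega=C_0^{-1/2}\la w\ra^k$.
\end{proof}

\subsection{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:dim}, $d_{\max}(\lambda)=d(\lambda)\le M$. Since
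$\ln(14M/\delta)\ge1$, the level $\lambda$ is admissible. Work on the event of
Theorem~\ref{thm:ridge} with $\eta=\lambda$. For $f\in\cH^\sigma$ with ridge
coefficients $\beta^*$, put $\alpha_i=q(v_i)^{-1/2}\beta_i^*$. For all
$2\theta-1\le\zeta\le\theta$,
\begin{equation}\label{eq:master}
\|f-u_N\|_{\cH^\zeta}\le16\lambda^{\frac{\sigma-\zeta}{2(1-\theta)}}\|f\|_{\cH^\sigma},
\qquad
|\alpha|_{\ell^2(q)}\le4N^{-1/2}\lambda^{\frac{\sigma-1}{2(1-\theta)}}\|f\|_{\cH^\sigma}.
\end{equation}

In case (1), take $f=u$, $\sigma=s/\bar s$, and $\zeta=t/\bar s$.
Lemma~\ref{lem:embed}(i), applied to $\mathcal Eu$, gives
$\|f\|_{\cH^\sigma}\lesssim1$. Part~(ii), with $k=\bar s$, bounds the
$H^t(\Omega)$ norm by the $\cH^\zeta$ norm. The two powers of $\lambda$ in
\eqref{eq:master} are constant multiples of $M^{-(s-t)/d}$ and
$M^{(\bar s-s)/d}$.

In cases (2)--(4), choose an extension $U$ for which the expression defining the
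target norm is at most $2$. Take $f=U|_X$ and $\zeta=\sigma/4$. The weight in the
target norm is a constant multiple of $m^{-\sigma/2}$, so
Lemma~\ref{lem:embed}(i) gives $\|f\|_{\cH^\sigma}\lesssim1$. The density $m$
decays faster than any power, so part~(ii) applies with $k=(t+d)/\zeta$. It gives
\[
\|u-u_N\|_{W^{t,p}(\Omega)}\lesssim\|f-u_N\|_{H^{t+d}(X)}
\lesssim\|f-u_N\|_{\cH^\zeta}.
\]
The two powers of $\lambda$ in \eqref{eq:master} are now constant multiples of
$e^{-a_{\mathrm e}\psi(M)}$ and $e^{a_{\mathrm c}\psi(M)}$.

In every case the event was fixed before $u$, and $\alpha$ does not depend on $t$
or $p$.
\end{proof}

\subsection{Proof of the theorem on growing windows}\label{app:grow}

As in \cite{MY}, we first replace the target by a bandlimited function. The
effective dimension is again controlled by Lemma~\ref{lem:moments}.

\begin{proof}[Proof of Theorem~\ref{thm:grow}]
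Put $\varrho=SR/J$. For large $J$ we have $1\le S\le J$ and $\varrho\le1/4$. In
case (3) we also have $\varrho\le J^{-(s-1)/(2s)}$.

\emph{Effective dimension.} Take $\chi$ and $\vartheta$ from
Lemma~\ref{lem:chi}. If $J$ is large and $j\ge2J^d$, then $n=n_j\ge\chi J$. Choose
$\varepsilon=edSR/(2n)\le4\varrho\cdot ed/(8\chi)$. The supremum in \eqref{eq:eig}
is then over $|w|_1>dS$, where $m=0$. Therefore
\[
|X|^{-1/2}\lambda_j^{1/2}\le(4\varrho)^n(\vartheta/4)^{n/\chi}
\le\varrho^J\vartheta^{n/\chi}.
\]
The factor $\vartheta^{n_j/\chi}$ decays faster than any power of $j$, whereas
$\lambda\ge c_\lambda j^{-1-d/2}\varrho^J$. For large $J$, \eqref{eq:test} thus
gives $d(\lambda)\le2J^d$, and $\lambda$ is admissible.

\emph{Bandlimited functions.} Here $m=(\pi/S)^d1_{Q_S}$. Use \eqref{eq:master}
with $\sigma=1$ and $\zeta=1/2$. Use Lemma~\ref{lem:embed} with $k=2(t+d)$ and
$C_0=(\pi/S)^d(1+dS^2)^k$. On one event of probability at least $1-\delta$, every
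$V\in L^2(\R^d)$ with $\operatorname{supp}\hat V\subset\overline{Q_S}$ then has an
approximant $u_N$, independent of $t$ and $p$, such that
\begin{equation}\label{eq:band}
\|V-u_N\|_{W^{t,p}(\Omega)}\lesssim J^{C}\varrho^{J/2}\|V\|_{L^2},
\qquad C=C(d,t).
\end{equation}

\emph{Truncation.} Fix $\varphi\in C_c^\infty(Q_1)$ with $0\le\varphi\le1$ and
$\varphi=1$ on $Q_{1/2}$. For an extension $U$ of $u$, define $V$ by
$\hat V=\varphi(\cdot/S)\hat U$.

In case (1), let $U$ be $\mathcal Eu$ times a fixed smooth compactly supported
function equal to $1$ on $\Omega$. Then
$\|V\|_{L^2}\lesssim S^{d/2}\|U\|_{L^1}\lesssim S^{d/2}$. We also have the
classical Jackson estimate $\|U-V\|_{W^{t,p}}\lesssim S^{t-s}$. For $t=s$ it
follows from Young's convolution inequality. For $t<s$ it follows from the
embeddings $W^{s,p}\subset B^s_{p,\infty}$ and $B^t_{p,1}\subset W^{t,p}$
\cite[Sections~2.3.2 and~2.5.7]{Triebel}. Indeed, the $l$th dyadic block of $U-V$
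has $L^p$ norm $O(2^{-ls})$, and it vanishes unless $2^l\gtrsim S$.

In cases (2) and (3), let $a=1/s$ and $a=s$, respectively, and choose $U$ with
$\|e^{\kappa|\cdot|^a}\hat U\|_{L^2}\le2$. Then $\|V\|_{L^2}\le2$ and
\[
\|U-V\|_{H^{t+d}}\lesssim\sup_{|w|\ge S/2}\la w\ra^{t+d}e^{-\kappa|w|^a}
\lesssim e^{-\kappa(S/2)^a/2}.
\]

In each case the truncation error has the asserted order. So does the right side
of \eqref{eq:band}, since $\varrho^{J/2}\le2^{-J}$ always and
$\varrho^{J/2}\le e^{-(s-1)J\ln J/(4s)}$ in case (3). The triangle inequality
finishes the proof.
\end{proof}

\section{Technical lemmas}\label{app:tech}

Neither lemma is used in the proof of Theorem~\ref{thm:main}. They serve to match
the numerical parameters chosen in \cite{MY}.

\begin{lemma}\label{lem:chi}
For every $d\ge1$ there is $\chi$ with $1<\chi<(2\,d!)^{1/d}$ and
$\vartheta:=4\bigl(ed/(8\chi)\bigr)^\chi<1$.
\end{lemma}

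\begin{proof}
Put $\chi_0=(2\,d!)^{1/d}>1$. By continuity, it suffices to show that
$F=\chi_0\ln(8\chi_0/(ed))$ exceeds $\ln4$. For $d=1,2,3$, the value of $F$
exceeds $3.5$, $2.1$, and $1.8$, respectively. For $d\ge4$, write
$\chi_0=(d/e)e^{h/d}$. Stirling's inequality gives $h\ge\frac12\ln(8\pi d)>2.3$.
With $c=\ln8-2>0.079$, the Cauchy--Schwarz inequality yields
\[
eF=e^{h/d}(h+cd)\ge(1+h/d)(h+cd)\ge h(1+\sqrt c)^2>2.3\cdot1.64>e\ln4 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:constants}
The values of $a_\lambda$ in \cite[Table~2]{MY} satisfy
$a_\lambda<(1-\theta)b_*$.
\end{lemma}

\begin{proof}
In the order of the rows of Table~\ref{tab:cases}, those values of
$a_\lambda/(1-\theta)$ are at most
\[
\frac{\bar\kappa}{2(\sqrt d\,R)^{1/s}},\qquad
\frac{\mathbf K(\operatorname{sech}y)}{4\,\mathbf K(\tanh y)},\qquad
\frac{1-1/s}{2e},\qquad\frac1{7e}.
\]
Here $y=\pi\sqrt d\,R/\bar\kappa$, and $\mathbf K$ is the complete elliptic
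integral of the first kind. Only the second comparison needs an argument. In that
case $b_*\ge\ln(1+2/y)\ge2/(2+y)$. The bounds
$\ln4\le\mathbf K(k)+\ln\sqrt{1-k^2}\le\pi/2$ from \cite[(19.9.1)]{NIST}, together
with $\coth y\le1+1/y$, give
\[
\mathbf K(\operatorname{sech}y)\le\frac\pi2+b_*,\qquad
\mathbf K(\tanh y)\ge\ln(4\cosh y)\ge\max\{1,y\}
\ge\max\Bigl\{1,\frac2{3b_*}\Bigr\}.
\]
The ratio of the two integrals is therefore at most $(1+3\pi/4)b_*<4b_*$.
\end{proof}

\end{document}
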